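# Learning Correlated Stackelberg Equilibrium without Enumerating the Leaders' Joint Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

In a multi-leader-single-follower (MLSF) game with noisy bandit feedback, the follower faces a separate learning problem at each of the $n^m$ joint actions of $m$ leaders. If one such problem takes about $H$ rounds, the main theorem of Yu, Xu and Chen gives Stackelberg-regret of order $n^mH+\sqrt{nT}$. We remove the exponential term. In their decentralized model we obtain regret $\widetilde O(\sqrt{nHT})$, which is optimal when there are many leaders. If the leaders see each other's actions and share a random seed, we obtain swap regret $\mathrm{poly}(m,n)\cdot\widetilde O(\sqrt T+H^{2/3}T^{1/3})$. When the follower's regret is counted as well, we show that the minimax regret in this second model is $\sqrt T+\min\{\sqrt{HT},n^mH\}$, up to factors polynomial in $m$, $n$ and $\ln T$.

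## 1 Introduction

Security patrols and electricity markets are often modeled as games in which several leaders move first and one follower reacts. Yu, Xu and Chen (2022) began the study of learning in these games and introduced the correlated Stackelberg equilibrium (CSE). Their main result, Theorem 4, bounds each leader's regret under noisy bandit feedback by

$$O\Big(t_0+\sqrt{Tn\ln n}+\sqrt{T\ln(1/p)}\Big),\qquad t_0\ge n^mH.$$

Here $p$ is a failure probability and $H$ measures the difficulty of identifying one best response. The first $t_0$ rounds teach the follower every joint action, so the guarantee is empty until $T$ is exponential in $m$. They regard the factor $n^m$ as unavoidable. We therefore ask:

*How many joint actions must the follower learn for the leaders to have low regret?*

Far fewer than $n^m$ suffice. We make three contributions.

(i) In the same decentralized model, a simple batching scheme has regret $\widetilde O(\sqrt{nHT})$ and reaches an $\epsilon$-CSE in $\widetilde O(n^2H/\epsilon^2)$ rounds. The dependence on $m$ is logarithmic (Theorem 1).

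(ii) Our main result goes beyond batching. Leaders who observe the joint action and share a seed can achieve swap regret

$$\mathrm{poly}(m,n)\cdot\widetilde O\Big(\sqrt T+\min\big\{H^{2/3}T^{1/3},\ n^{m/2}H\big\}\Big).$$

Thus $H$ no longer multiplies $\sqrt T$, and the exponential factor in the horizon-free term is replaced by its square root (Theorem 2).

(iii) Both algorithms trade the leaders' regret against the follower's mistakes. We prove lower bounds that match these trade-offs and hold even for centralized algorithms (Theorem 3). They determine the minimax regret over all players (Corollary 1).

## 2 Related Work

**Learning Stackelberg equilibrium.** Bai et al. (2021) give centralized sample complexity bounds. Decentralized learning is studied by Kao et al. (2022) for common payoffs, by Yu and Chen (2024) for last-iterate convergence, and by Donahue et al. (2024) for relaxed benchmarks. The last paper also lets the leader wait for the follower to learn. These results do not cover competing leaders. For that setting we know of no earlier improvement on Yu, Xu and Chen (2022).

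**Correlated equilibrium.** Randomized regret dynamics find approximate correlated equilibria with few payoff queries (Goldberg and Roth, 2014; Hart and Nisan, 2018). Theorem 1 brings this observation to MLSF games using mini-batching (Arora et al., 2012). Its bandit routine is known. It combines Blum and Mansour (2007) with implicit exploration (Neu, 2015), as in Jin et al. (2021) and Huang and Pan (2023).

Theorem 2 builds on the duality of Hart and Schmeidler (1989) and on the cutting-plane methods of Papadimitriou and Roughgarden (2008) and Jiang and Leyton-Brown (2011). Those methods evaluate exact expected payoffs and pay no regret for doing so. Our second lower bound uses Hart and Nisan's encoding of regrets as flows.

**Bandit tools.** Sampling only until a cut is certified is an idea of Agarwal et al. (2011). Our search over several accuracy scales resembles methods for infinitely many arms (Jamieson et al., 2016). The distributions it searches over are personalized PageRank vectors (see Andersen et al., 2006).

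## 3 Preliminary

### 3.1 Repeated general-sum MLSF games

Each of $m$ leaders has $n\ge2$ actions, and the follower has $n_f\ge2$. In round $t$ the leaders choose $a^t\in\mathcal A=[n]^m$. The follower sees $a^t$ and chooses $b^t$. Each player then observes its own noisy loss in $[0,1]$. Given $(a^t,b^t)=(a,b)$, the losses have a fixed law, independent of the past, with means $l_i(a,b)$ and $l_f(a,b)$.

We keep the assumptions of Theorem 4 of Yu, Xu and Chen. The best response $\mathrm{Br}(a)=\arg\min_b l_f(a,b)$ is unique, and the players know a bound

$$H\ge\max_a H_a,\qquad H_a=\sum_b\Delta_{ab}^{-2}.$$

Here $\Delta_{ab}=l_f(a,b)-l_f(a,\mathrm{Br}(a))$, except that $b=\mathrm{Br}(a)$ is assigned the smallest positive gap. Note that $H\ge n_f$.

### 3.2 Learning CSE

Write $g_i(a)=l_i(a,\mathrm{Br}(a))$ and

$$R_i^{\rm swap}(T)=\max_{s:[n]\to[n]}\sum_{t=1}^T\big[g_i(a^t)-g_i(s(a_i^t),a_{-i}^t)\big].$$

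Restricting to constant $s$ defines the external Stackelberg-regret $R_i^S(T)$. An $\epsilon$-CSE is an $\epsilon$-correlated equilibrium for the losses $g_i$. The empirical distribution of play is therefore an $\epsilon$-CSE with $\epsilon=\max_iR_i^{\rm swap}(T)/T$.

Yu, Xu and Chen replace each summand by its conditional expectation. By Azuma's inequality, this changes external regret by $\widetilde O(\sqrt T)$ and swap regret by $\widetilde O(\sqrt{nT})$. Our upper bounds hold for either definition. Throughout, $p\in(0,1/2)$ and $\widetilde O$ hides powers of $\ln(mnT/p)$.

Let $M(T)=\sum_t\mathbb I\{b^t\ne\mathrm{Br}(a^t)\}$ count the follower's *mistakes*. Its regret $R_f(T)=\sum_t[l_f(a^t,b^t)-l_f(a^t,\mathrm{Br}(a^t))]$ lies in $[0,M(T)]$.

All our algorithms use the same follower. Put

$$q=n_f+\big\lceil18H\ln(2T^2n_f/p)\big\rceil.$$

We may assume $q<T$, since otherwise our bounds are trivial. Then $q=\widetilde O(H)$. On the first $q$ visits to $a$, the follower runs UCB-E with parameter $25(q-n_f)/(36H)$. On later visits it plays the response with the smallest empirical loss.

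By Audibert et al. (2010, Theorem 1), this response is wrong with probability at most $2qn_f\exp(-(q-n_f)/(18H))\le p/T$. At most $T$ joint actions are visited. So, with probability at least $1-p$, play coincides with play against an *ideal follower*, which switches to the true $\mathrm{Br}(a)$ after $q$ visits. We analyze the ideal follower and add $p$ to the failure probability.

## 4 Warm-up: leaders who see only their own losses

The leaders hold their actions fixed long enough for the follower to learn. Each runs Algorithm 1 independently, with $G=1$ for external regret or $G=n$ for swap regret.

> **Algorithm 1: Batched learning with block length $L$**
>
> Set $B=\lfloor T/L\rfloor$, $\kappa=\ln(3mn^2/p)$ and $\eta=\sqrt{G\kappa/(nB)}$. Let $P_1,\dots,P_G$ be uniform on $[n]$. In each of $B$ blocks:
>
> 1. If $G=1$, set $P=P_1$ and $w_1=1$. If $G=n$, find a distribution $P$ with $P=\sum_jP(j)P_j$ and set $w_j=P(j)$.
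> 2. Draw $I\sim P$ and play it for $L$ rounds. Let $\xi$ be the loss in the last round.
> 3. Set $\hat\ell(k)=\xi\,\mathbb I\{I=k\}/(P(k)+\eta)$ and update $P_j(k)\propto P_j(k)e^{-\eta w_j\hat\ell(k)}$.
>
> Keep the last action in any leftover rounds.

**Theorem 1.** *Let $q<L\le T$. With probability at least $1-2p$, Algorithm 1 has $M(T)\le qT/L$, and every leader has*

$$R_i^S(T)=O\big(\sqrt{nLT\kappa}\big)\ \text{ if }G=1,\qquad R_i^{\rm swap}(T)=O\big(n\sqrt{LT\kappa}\big)\ \text{ if }G=n.$$

The proof is in Appendix A. Taking $L=q+1$ gives contribution (i). With that choice the follower may err in a constant fraction of rounds, and a larger $L$ reduces this fraction.

**Remark 1.** If the leaders first play every joint action $q$ times, the same proof applies with $L=1$. The regret is then $n^mq+O(\sqrt{GnT\kappa})$, and $M(T)\le n^mq$. This recovers the earlier bound up to logarithms. All parameters are known, so the leaders can use whichever algorithm has the smallest guarantee.

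## 5 MLSF games with coordinated leaders

We now let the leaders observe $a^t$ and share a random seed. Each still sees only its own loss. They communicate only through their actions, and those rounds count toward regret.

### 5.1 Estimating regret from few joint actions

A *deviation* $\phi=(i,j,k)$, with $j\ne k$, changes $a_i$ to $k$ if $a_i=j$ and otherwise leaves $a$ unchanged. There are $d=mn(n-1)\ge2$ deviations. For a measure $\nu$ on $\mathcal A$, let $|\nu|$ be its mass and $\phi_*\nu$ its image under $\phi$. Define its regret vector $V(\nu)\in\mathbb R^d$ by

$$V_\phi(\nu)=\sum_a\nu(a)\big[g_i(a)-g_i(\phi(a))\big]=\sum_a\big[\nu(a)-\phi_*\nu(a)\big]g_i(a).$$

Fix $c\in\mathbb R^d_{>0}$ with $\|c\|_1\le1$. Let $\Pi$ be the irreducible Markov kernel that applies $\phi$ with probability $c_\phi$ and stays put with the remaining probability. Let $\pi$ be its stationary distribution. For an *anchor* $x\in\mathcal A$, put

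$$\mu_x=(1-\rho)\sum_{k\ge0}\rho^k\delta_x\Pi^k,\qquad\rho=\frac1{4mn}.$$

This distribution is concentrated near $x$, yet it covers its own deviations well enough to estimate them.

For $\nu=w\mu_x$ or $\nu=w\pi$, a call $\mathrm{Play}(\nu)$ of *weight* $w$ has three steps.

1. Using the seed, round each $\nu(a)$ independently to an adjacent integer $N(a)$ with mean $\nu(a)$. Play each $a$ for $N(a)$ blocks of even length $L\ge2q$.
2. Leader $i$ averages its losses over the second half of each block. With $Z_i(a)$ the sum of these averages at $a$, it computes, for each of its own deviations,
$$\hat V_\phi=\sum_a\Big(1-\frac{\phi_*\nu(a)}{\nu(a)}\Big)Z_i(a).$$
3. The leaders simultaneously announce the numbers $c_\phi\hat V_\phi$ to accuracy $1/T$, using two actions as bits. From then on, everyone uses the announced values.

### 5.2 A cut-and-compensate algorithm

The input $Q$ is roughly the number of joint actions the follower will learn. Let $C_0,C_1$ be large absolute constants and $\iota=\lceil C_0\ln(mnT/p)\rceil$. Let $r=4^h$ be the least power of $4$ with $r\ge\max\{256\iota^2,\min(\sqrt Q,T^{1/4})\}$. Set

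$$L=2\big\lceil\max\{q,r,T/r^3\}\big\rceil,\qquad\alpha=16dmn\iota,\qquad\gamma_k=\alpha8^{-k},\qquad F=C_1\alpha\iota^2r,$$

$$J=12d\iota,\qquad\Lambda=576d^2J,\qquad B=\frac{T}{18L(J+\Lambda)}.$$

Write $\|u\|_K=\max_{y\in K}|\langle y,u\rangle|$. Inequalities between vectors are coordinatewise.

> **Search$(c)$**
>
> For each level $\ell=0,\dots,h$, process $z_\ell=r^24^{-\ell}$ independent anchors $x\sim\pi$ in turn. For each anchor and for $k=0,\dots,\ell$:
>
> 1. Call $\mathrm{Play}(16^k\mu_x)$ and set $\hat X=\langle c,\hat V\rangle/16^k$. This call is a *test*.
> 2. If $\hat X>13\gamma_k$, *drop* $x$ and move to the next anchor.
> 3. If $\hat X<-\gamma_k$, *commit* to $x$: call $\mathrm{Play}(16^{k+1}\mu_x),\mathrm{Play}(16^{k+2}\mu_x),\dots$ until interrupted.

> **Algorithm 2: Cut and compensate**
>
> Start with $j=1$ and $K_1=\{y\in\mathbb R^d_{\ge0}:\|y\|_1\le1\}$.
>
> 1. (*Stage $j$.*) Run Search$(c)$ at the centroid $c$ of $K_j$. Let $\hat W$ be the running sum of its estimates. Interrupt it after the first call at which its total weight reaches $B$ or $\|\hat W\|_{K_j}\ge16d^2F$.
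> 2. Let $N_j$ be the sum of the measures $N$ in this stage, and set $U_j=\hat W+(2F/d)(1/c_\phi)_\phi$.
> 3. (*Cut.*) If the total weight is below $B$, set $K_{j+1}=K_j\cap\{y:\langle y,U_j\rangle\ge-F\}$ and begin stage $j+1$.
> 4. (*Compensate.*) Otherwise, find $\lambda\ge0$ with $\sum_j\lambda_j\le\Lambda$ and $\sum_j(1+\lambda_j)U_j\le\Lambda F\mathbf 1$, where the sums run over all stages played. Set $N^*=\sum_j(1+\lambda_j)N_j$ and $\zeta=T/(L|N^*|)$.
> 5. In every remaining round, draw the joint action independently from the distribution proportional to $\zeta N^*-\sum_jN_j$.

We show that, with high probability, every Search is interrupted and all steps are well defined. Otherwise the leaders act arbitrarily. If the regret bound below exceeds $T$, they simply play one fixed joint action.

**Theorem 2.** *Let $D=mn^2$. Each of the following holds with probability at least $1-2p$.*

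*(a) For any given $1\le Q\le(T/q)^{2/3}$, Algorithm 2 has*

$$\max_iR_i^{\rm swap}(T)=\widetilde O\big(D^8(\sqrt T+T/Q)\big),\qquad M(T)=\widetilde O(D^2HQ).$$

*In particular, $Q=(T/q)^{2/3}$ gives swap regret $\widetilde O(D^8(\sqrt T+H^{2/3}T^{1/3}))$ with $\widetilde O(D^2H^{1/3}T^{2/3})$ mistakes.*

*(b) A variant of Algorithm 2 has $\max_iR_i^{\rm swap}(T)=\widetilde O(D^8(\sqrt T+n^{m/2}H))$.*

*Proof sketch.* The full proof is in Appendix B. Measure regret in blocks. A stage visits about $r^2$ joint actions, but its estimation error and its regret in direction $c$ are only about $r$. If regret grows large in another direction of $K_j$, the stage stops and a constant fraction of $K_j$ is cut away. There are therefore few stages.

Regret may also be large in a direction that was cut away earlier. In that case, some earlier stage has proportionally negative regret in the same direction. By the minimax theorem, one mixture of the stages compensates all directions at once, and step 5 replays that mixture.

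### 5.3 Lower bounds

Let $H\ge4$ be an integer. A *needle game* is a noiseless game with $n_f=H$, with $l_f(a,b)=\mathbb I\{b\ne\mathrm{Br}(a)\}$, and with $l_i(a,b)=1$ whenever $b\ne\mathrm{Br}(a)$. In such a game $H_a=H$ and $R_f(T)=M(T)$.

**Theorem 3.** *There is an absolute constant $c_0>0$ with the following property. Consider any algorithm, possibly controlling all players and seeing all their observations, with $\mathbb E M(T)\le M$ on every needle game. In each case below, there is a needle game on which the stated bound holds with probability at least $1/8$.*

*(a) If $nH\le M\le c_0mnH$, then $\max_iR_i^S(T)\ge c_0T\sqrt{nH/M}$.*

*(b) If $M\le c_0n^mH/m$, then $\displaystyle\max_iR_i^S(T)\ge\frac{c_0\,TH}{m^4(M+H)\ln n}$.*

The proof is in Appendix C. Part (a) matches the external regret in Theorem 1, with $L\approx qT/M$, up to logarithms. Every algorithm satisfies its hypothesis with $M=T$. Hence $\sqrt{nHT}$ is optimal whenever $nH\le T\le c_0mnH$. Part (b) matches the term $T/Q$ in Theorem 2(a) up to $\mathrm{poly}(m,n,\ln T)$, as long as the mistake budget is below $c_0n^mH/m$.

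**Corollary 1.** *Let $4\le H\le T$ be an integer. For coordinated leaders, over games with $\max_aH_a\le H$, the minimax value of $\mathbb E\max\{R_1^{\rm swap}(T),\dots,R_m^{\rm swap}(T),R_f(T)\}$ is*

$$\sqrt T+\min\{\sqrt{HT},\ n^mH\}$$

*up to factors polynomial in $m$, $n$ and $\ln T$.*

*Proof.* For the upper bound, take $p=1/T$ and use either Remark 1 or Theorem 2(a) with $Q=\sqrt{T/q}$.

For the lower bound, let $M=\min\{\sqrt{HT},c_0n^mH/m\}$. Either some needle game has $\mathbb ER_f(T)>M$, or Theorem 3(b) applies with $M+H\le2\sqrt{HT}$. Finally, a leader whose loss depends only on its own action faces a stochastic bandit, for which the minimax regret is $\Omega(\sqrt T)$ (Auer et al., 2002). ∎

## 6 Conclusion

Low Stackelberg-regret does not require visiting all joint actions. Theorem 3(b) identifies the sense in which $n^m$ is necessary: a fixed mistake budget below $c_0n^mH/m$ forces regret linear in $T$.

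Three questions remain open. 1) Is $H^{2/3}T^{1/3}$ optimal, up to polynomial factors in $m$ and $n$, when the follower's mistakes are unrestricted? Our lower bounds do not settle this. 2) Can that rate be reached without coordination, or without knowing $H$? 3) Can it be reached efficiently and with a small polynomial factor? We have not optimized $D^8$, and we make no claim about the running time of Algorithm 2.

## Societal impact

These results are theoretical. They assume that all players follow the prescribed algorithms, and in markets the coordination used in Section 5 may itself be undesirable.

## Appendix A: Proof of Theorem 1

At most $B$ joint actions are played, so $M(T)\le qB$. Fix leader $i$. Sums over $\tau$ below run over blocks, and we suppress the block index.

Let $\ell(k)$ be the conditional mean of $g_i(k,a_{-i})$ given the history before a block. The leaders randomize independently, and the follower best responds in the last round of the block. Hence $\xi$ has conditional mean $\ell(k)$ given $I=k$.

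For nonnegative loss vectors $x_\tau$, exponential weights has regret at most $\ln n/\eta+\eta\sum_\tau\sum_kP_j(k)x_\tau(k)^2$. Apply this to each $P_j$ with losses $w_j\hat\ell$, and sum over $j$. We have $\sum_jw_jP_j=P$, $P(k)\hat\ell(k)\le1$ and $\langle P,\hat\ell\rangle=\xi-\eta\|\hat\ell\|_1$. So for every $s:[G]\to[n]$,

$$\sum_\tau\Big[\xi-\sum_jw_j\hat\ell(s(j))\Big]\le\frac{G\ln n}\eta+2\eta\sum_\tau\|\hat\ell\|_1.$$

For predictable $\theta\in[0,1]$, the inequality $z/(1+z)\le\ln(1+z)$ gives

$$e^{\eta\theta\hat\ell(k)}\le1+\eta\theta\xi\,\mathbb I\{I=k\}/P(k).$$

The right side has conditional mean at most $e^{\eta\theta\ell(k)}$. By Markov's inequality, $\sum_\tau\theta(\hat\ell(k)-\ell(k))\le\kappa/\eta$ except with probability $e^{-\kappa}$. Using this for all $k$ and all $\theta\in\{1,w_1,\dots,w_G\}$ yields

$$\sum_\tau\Big[\xi-\sum_jw_j\ell(s(j))\Big]\le\frac{2G\kappa}\eta+2\eta nB+2n\kappa=4\sqrt{GnB\kappa}+2n\kappa.$$

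Each summand has the same conditional mean as the per-round regret against $s$ in that block. By Azuma's inequality and a union bound over the $n^G$ maps $s$, the two sums differ by $O(\sqrt{GB\kappa})$, except with probability $e^{-\kappa}$.

The regret, measured in blocks, is therefore $O(\sqrt{GnB\kappa})$. (If $n\kappa>B$, this follows from the trivial bound $B$.) Multiply by $L$ and add at most $L$ for the leftover rounds. The total failure probability is at most $3mn^2e^{-\kappa}=p$. ∎

## Appendix B: Proof of Theorem 2

We first prove part (a). The parameters satisfy

$$r\le L,\qquad T/L\le r^3/2,\qquad T/L^2\le r^2,\qquad Lr=\widetilde O(\sqrt T+T/Q).\tag{1}$$

The last relation uses $q\sqrt Q\le T/Q$. We will bound the swap regret by $O(n\Lambda^2FL)=\widetilde O(D^8Lr)$.

If $B<F$, this bound exceeds $T$, and a fixed joint action causes at most $q$ mistakes. So assume $B\ge F$. In the analysis we let the stages run to completion, and we check afterwards that they fit in $T$ rounds.

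### B.1 Error bounds

**Lemma 1.** *Let $X(x)=\langle c,V(\mu_x)\rangle\in[-1,1]$. Then:*

1. *$\mathbb E_{x\sim\pi}X(x)=\langle c,V(\pi)\rangle=0$.*
2. *$c_\phi\,\phi_*\mu\le\mu/\rho$ for $\mu=\pi$ and for every $\mu=\mu_x$.*
3. *$\sum_a\min\{1,w\mu_x(a)\}\le2\sqrt w$ for every $w>0$.*

*Proof.* Let $\pi_i$ be stationary for the transition rates $c_{(i,j,k)}$ on $[n]$, and let $\pi'=\pi_1\times\dots\times\pi_m$. The balance equations say that $\sum_\phi c_\phi(\pi'-\phi_*\pi')=0$ when the sum runs over the deviations of any one leader. Hence $\pi'=\pi$ and $\langle c,V(\pi)\rangle=0$. Stationarity gives $\sum_x\pi(x)\mu_x=\pi$, which proves the first claim.

The second claim follows from $c_\phi\phi_*\mu\le\mu\Pi\le\mu/\rho$.

For the third, $\delta_x\Pi^k$ is supported on at most $(mn)^k$ points. By Cauchy–Schwarz, $\sum_a\sqrt{\mu_x(a)}\le\sum_k(\rho mn)^{k/2}=2$. Now use $\min\{1,z\}\le\sqrt z$. ∎

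For a call $\mathrm{Play}(\nu)$, put $\sigma^2(\nu)=\sum_a\min\{1,\nu(a)\}+|\nu|/L$. Its *errors*, before the announcements are rounded, are

$$c_\phi(\hat V_\phi-V_\phi(\nu)),\qquad V_\phi(N)-V_\phi(\nu),\qquad|N|-|\nu|,\qquad|\mathrm{supp}\,N|-\sum_a\min\{1,\nu(a)\}.$$

**Lemma 2.** *Suppose adaptively chosen calls always satisfy $\sum\sigma^2(\nu)\le S$, where $S\ge1$. For any one of the errors above, with probability at least $1-2e^{-\iota}$, all its partial sums have absolute value at most $8mn\iota\sqrt S$.*

*Proof.* By Lemma 1(2), $\rho$ times the error of a call has the form

$$E=\sum_a\theta_a\big(N(a)-\nu(a)\big)+\sum_a\theta'_a\big(Z_i(a)-N(a)g_i(a)\big),$$

with predictable coefficients in $[-1,1]$.

Let $|\lambda|\le1$. Given $N$, the second sum consists of $|N|L/2$ independent centered terms, each of range at most $2/L$. By Hoeffding's lemma, its moment generating function is at most $\exp(\lambda^2|N|/(4L))$. With $t_a=\lambda\theta_a+\lambda^2/(4L)$, we get

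$$\mathbb Ee^{\lambda E}\le e^{\lambda^2|\nu|/(4L)}\prod_a\mathbb Ee^{t_a(N(a)-\nu(a))}.$$

The variable $N(a)-\nu(a)$ is a centered Bernoulli variable with parameter $f_a\le\min\{1,\nu(a)\}$. Since $|t_a|\le9|\lambda|/8$, its factor is at most $\exp(f_a(e^{t_a}-1-t_a))\le\exp(2\lambda^2f_a)$. Thus $\mathbb Ee^{\lambda E}\le e^{2\lambda^2\sigma^2(\nu)}$, conditionally on the past.

Ville's maximal inequality with $\lambda=\pm S^{-1/2}$ now bounds the partial sums of $E$ by $(2+\iota)\sqrt S\le2\iota\sqrt S$. ∎

### B.2 Bounds for one stage

Let $W$ be the running sum of $V(\nu)$ over the calls of a stage. Each call either has weight $1$ or plays $16$ times the measure of the preceding call. So the total weight of a stage is at most $17B$, and it makes at most $17B\le T$ calls.

**Lemma 3.** *Condition on the past, and suppose $K_j$ has nonempty interior. Except with probability $O(dT+\iota)e^{-\iota}$, stage $j$ has the following properties.*

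1. *After every call, each accumulated error, including rounding, has absolute value at most $F/d$.*
2. *After every call, $\langle c,W\rangle\le F$.*
3. *Search is interrupted.*

*Proof.* **Property 1.** We bound $\sum\sigma^2(\nu)$ using Lemma 1(3) and (1). The terms $|\nu|/L$ sum to at most $17r^2$. The remaining terms sum to at most $\sum_\ell z_\ell\sum_{k\le\ell}2\cdot4^k\le3(h+1)r^2$ over the tests. They sum to $O(\sqrt B)=O(r^2)$ over the calls after a commitment. So Lemma 2 applies with $S=O(\iota r^2)$. Rounding adds at most $1$, and the property follows for large $C_1$.

**Accuracy of the tests.** A test of weight $16^k$ has $\sigma^2\le3\cdot4^k$, because $4^k\le r\le L$. Apply Lemma 2 to each test and each coordinate, and sum over the $d$ coordinates. We may thus assume that every test has $|\hat X-X(x)|\le\gamma_k$. Consequently:

- Search commits only if $X(x)<0$.
- It drops $x$ at step $k$ only if $X(x)>12\gamma_k$.
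- If it does neither at step $k$, then $-2\gamma_k\le X(x)\le14\gamma_k$.

**The negative tail.** Draw all anchors in advance. Call level $\ell$ *rich* if $\pi(X<-2\gamma_\ell)\ge\iota/z_\ell$. A rich level contains an anchor with $X<-2\gamma_\ell$, except with probability $e^{-\iota}$. Search cannot get past such an anchor. So we may assume it never gets past a rich level.

Suppose no level below $\ell$ is rich, where $\ell\le h+1$. Integrating the tail and using $2\gamma_0\ge1$ gives

$$\mathbb E_\pi(-X-2\gamma_{\ell-1})_+\le\sum_{k=1}^{\ell-1}2\gamma_{k-1}\frac{\iota}{z_k}\le\frac{16\alpha\iota}{r^2}.\tag{2}$$

**Property 2.** Consider a level $\ell$ with no rich level below it. Let $Y$ be $X$ clipped to $[-16\gamma_\ell,112\gamma_\ell]$. Since $\mathbb E_\pi X=0$, inequality (2) gives $\mathbb E_\pi Y\le16\alpha\iota/r^2$.

Put $\omega_k=\sum_{k'\le k}16^{k'}\le2\cdot16^k$. We claim that an anchor whose processing is finished contributes at most $\omega_\ell Y$ to $\langle c,W\rangle$.

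- If $X\le0$, the anchor was not dropped. It contributes $\omega_\ell X\le\omega_\ell Y$.
- If $X>0$ and its last step was $k$, then $X\le14\gamma_{k-1}=112\gamma_k$, which holds trivially for $k=0$. As $\omega_k\gamma_k$ increases with $k$, we get $\omega_kX\le\omega_\ell\min\{X,112\gamma_\ell\}=\omega_\ell Y$.

The one anchor still in progress contributes at most $112\omega_\ell\gamma_\ell=O(\alpha r)$. This also covers a committed anchor, whose contribution is negative.

By Hoeffding's maximal inequality, except with probability $e^{-\iota}$, every partial sum of $\omega_\ell Y$ over the level is at most

$$\omega_\ell\Big(\frac{16\alpha\iota z_\ell}{r^2}+128\gamma_\ell\sqrt{z_\ell\iota}\Big)\le32\alpha\iota4^\ell+256\alpha r\sqrt\iota\le288\alpha\iota r.$$

There are $O(\iota)$ levels, so property 2 holds for large $C_1$.

**Property 3.** If some level is rich, Search cannot finish, so it is interrupted. Suppose no level is rich. By (2), $\gamma_h=\alpha r^{-3/2}$ and $\sqrt r\ge16\iota$,

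$$\mathbb E_\pi X_+=\mathbb E_\pi(-X)_+\le2\gamma_h+16\alpha\iota/r^2\le3\gamma_h.$$

Hence $\pi(X>12\gamma_h)\le1/4$. Except with probability $e^{-r/8}\le e^{-\iota}$, at least half of the $r$ anchors at level $h$ have $X\le12\gamma_h$, and these cannot be dropped. Completing this level would take weight at least $r^3/2\ge B$, which triggers the interruption. ∎

For large $C_0$, Lemma 3 holds for all of the first $J$ stages that occur, except with probability $p/2$. We work on this event. Then $|N_j|\le18B$ in every stage, and $|N_j|\ge B/2$ in a stage whose weight reaches $B$.

### B.3 Bound on the number of stages

We use two classical facts about a convex body $K\subset\mathbb R^d$ with centroid $c$. First, $c-(y-c)/d\in K$ for every $y\in K$ (the Minkowski–Radon theorem). Second, every closed halfspace containing $c$ contains at least a $1/e$ fraction of the volume (Grünbaum, 1960).

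**Lemma 4.** *Every stage has $V(N_j)\le U_j$ and $\|U_j\|_{K_j}\le576d^2F$. Step 4 is reached within $J$ stages.*

*Proof.* Write $K=K_j$ and $U=U_j$. Lemma 3 gives

$$\frac F{dc_\phi}\le U_\phi-W_\phi\le\frac{3F}{dc_\phi}.$$

Since $c_\phi\le1$, it follows from Lemma 3 that $U\ge V(N_j)\ge-T\mathbf 1$ and $\langle c,U\rangle\le4F$. In particular, every cut retains $K_1/T$. So all the sets $K_j$ have nonempty interior and positive centroids.

The first geometric fact gives $y\le(d+1)c$ on $K$. Therefore any $u$ with $|u_\phi|\le F/(dc_\phi)$ for all $\phi$ has $\|u\|_K\le(d+1)F\le d^2F$.

Before the last call, we thus always have $\|W\|_K\le17d^2F$. Each earlier call, being a difference of two such sums, has $\|V(\nu)\|_K\le34d^2F$. The last call either has weight $1$ or is $16$ times its predecessor. Hence

$$\|U\|_K\le(17+16\cdot34+3)d^2F\le576d^2F.$$

Now suppose the stage ends with a cut, so that $\|U\|_K\ge14d^2F$. Let $K^-=K\cap\{y:\langle y-c,U\rangle\le0\}$. If $\langle c,U\rangle<-F$, the cut removes $K^-$.

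Otherwise $|\langle c,U\rangle|\le4F$, and so $\max_{y\in K}|\langle y-c,U\rangle|\ge13d^2F$. By the first fact, some $z\in K$ has $\langle z-c,U\rangle\le-13dF$. On the set $(1-1/d)K^-+z/d\subset K$ we then have $\langle y,U\rangle\le-9F$, so the cut removes this set.

In both cases the cut removes at least a fraction $(1-1/d)^d/e\ge1/(4e)>1/11$ of the volume. Since $K_1/T$ survives, there are at most $11d\ln T<J$ cuts. ∎

### B.4 Bound for the swap regret

**Step 4 is feasible.** Fix a probability vector $y\in\mathbb R^d$ and put

$$\psi=\max\Big\{1,\ \max_j\frac{-\langle y,U_j\rangle}F\Big\}.$$

The point $y/\psi$ lies in every $K_j$, so Lemma 4 gives $\langle y,\sum_jU_j\rangle\le\Lambda F\psi$. If $\psi=1$, take $\lambda=0$. If $\psi>1$, put weight $\Lambda$ on a maximizing $j$, which subtracts $\Lambda F\psi$. Either way, $\langle y,\sum_j(1+\lambda_j)U_j\rangle\le\Lambda F$. By the minimax theorem, a single $\lambda$ works for all $y$. Since $V(N_j)\le U_j$, we obtain

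$$V(N^*)\le\Lambda F\mathbf 1.\tag{3}$$

**Step 5 is feasible.** We have $B/2\le|N^*|\le18B(J+\Lambda)=T/L$. So $1\le\zeta\le36(J+\Lambda)$, and the measure $\zeta N^*-\sum_jN_j$ is nonnegative. Its mass is $T'/L$, where $T'=T-L\sum_j|N_j|\ge T/2$.

Each announced number has absolute value at most $4mnT$, so it takes $O(\iota)$ bits. A stage makes at most $\sum_\ell(\ell+1)z_\ell+O(\iota)=O(r^2)$ calls. Announcements therefore take at most $T_c=O(Jr^2n^2\iota)=O(\Lambda^2FL)$ rounds, using $r\le L$. If $T_c>T/2$, the claimed regret bound exceeds $T$. Otherwise the stages fit within the horizon.

**Regret.** Condition on the stages. If step 5 lasted $T'$ rounds, its expected regret vector plus that of the blocks would be exactly $L\zeta V(N^*)$. Replacing at most $T_c$ of these rounds by announcements changes each coordinate by at most $2T_c$. By Hoeffding's inequality, sampling changes each coordinate by $O(\sqrt{T\iota})$, except with total probability $p/2$.

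By (1) and (3), the regret against every deviation is thus $O(\Lambda^2FL)$. The regret against a swap function is a sum of at most $n$ such terms.

**Mistakes.** By Lemma 3 and the bound on $\sum\sigma^2(\nu)$, the blocks of one stage use $O(\iota r^2)+F/d$ distinct joint actions. Step 5 uses only joint actions already learned. Since $r^2=\widetilde O(Q)$,

$$M(T)\le qJ\big(O(\iota r^2)+F/d\big)+T_c=\widetilde O(D^2HQ).$$

This proves part (a).

**Part (b).** Set $L=2q$ and $r=\max\{n^{m/2},\sqrt T/L\}$, and keep the formulas for $F$, $J$, $\Lambda$ and $B$. Replace Search by the sequence $\mathrm{Play}(\pi),\mathrm{Play}(16\pi),\mathrm{Play}(16^2\pi),\dots$

A stage now makes $O(\iota)$ calls and has $\sum\sigma^2(\nu)\le O(\iota)n^m+17B/L=O(\iota r^2)$. It is always interrupted, and $\langle c,W\rangle=0$ by Lemma 1. So Lemma 3 holds. The rest of the regret proof applies unchanged, with $T_c=O(Jn^2\iota^2)$. It gives swap regret $\widetilde O(D^8Lr)$, and $Lr=O(n^{m/2}q+\sqrt T)$. ∎

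## Appendix C: Proof of Theorem 3

Draw the responses $\mathrm{Br}(a)$ independently and uniformly. Call $a$ *revealed* once $(a,\mathrm{Br}(a))$ has been played, and let $S$ be the final revealed set. The run depends on $g$ only through its values on $S$.

**Lemma 5.** *For every fixed $g$, we have $\mathbb E|S|\le\bar Q:=8M/H$.*

*Proof.* At most $2M(T)/H$ joint actions are revealed after $H/2$ or more distinct wrong responses. At an unrevealed joint action with fewer wrong responses, a round reveals it with conditional probability at most $2/H$. There are at most $M(T)+|S|$ rounds at unrevealed joint actions. Therefore

$$\mathbb E|S|\le\frac{2M}H+\frac2H\big(M+\mathbb E|S|\big).$$

The claim follows because $H\ge4$. ∎

### C.1 Proof of part (a)

**The games.** Put $Q_0=16\bar Q$ and $\epsilon=\sqrt{n/Q_0}/(128\pi)\le1/2$. Draw each $j_i$ uniformly from $[n]$. Draw each $Z_i(a_{-i})$ from the density $f(z)=4\sin^2(2\pi z)$ on $[0,1/2]$. All draws are independent. Set

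$$g_i(a)=Z_i(a_{-i})+\epsilon\,\mathbb I\{a_i\ne j_i\}.$$

**Few actions are compared.** Join two revealed joint actions by an edge if they differ in exactly one coordinate. Action $k$ of leader $i$ is *compared* if some edge in direction $i$ has an endpoint with $a_i=k$. Let $C_i$ count these actions.

Fix a spanning forest of this graph. If $k$ is compared, the forest path between the ends of the witnessing edge changes coordinate $i$ away from $k$. So a forest edge also witnesses the comparison. Each edge witnesses two pairs $(i,k)$, which gives $\sum_iC_i\le2|S|$. Fix a leader $i$ with $\mathbb EC_i\le2\bar Q/m$.

Halt the run just before any revelation that would make $|S|>Q_0$ or $C_i>n/8$. By Markov's inequality, this happens with probability at most $1/16+16\bar Q/(mn)\le1/8$, for small $c_0$.

**The best action stays hidden.** Let $\mathcal E_j$ be the event that the possibly halted run satisfies three conditions:

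- action $j$ of leader $i$ is not compared;
- at most $16Q_0/n$ revealed joint actions have $a_i=j$;
- leader $i$ plays $j$ in at most $T/2$ rounds.

In any run, these conditions fail for at most $n/8$, $n/16$ and $1\le n/2$ values of $j$, respectively. Let $\mathbb P_j$ be the law given $j_i=j$. Let $\mathbb P_0$ be the law when instead $g_i(a)=Z_i(a_{-i})+\epsilon$ for all $a$. Then $\frac1n\sum_j\mathbb P_0(\mathcal E_j)\ge5/16$.

Generate leader $i$'s losses from $n$ independent i.i.d. lists. When $a$ is the first revealed joint action with a given $a_{-i}$, read $g_i(a)$ from list $a_i$. The laws $\mathbb P_j$ and $\mathbb P_0$ give the lists the same distribution, except that list $j$ has density $f$ under $\mathbb P_j$ and $f(\cdot-\epsilon)$ under $\mathbb P_0$.

Until $j$ is compared, a later revelation with the same $a_{-i}$ repeats the earlier value under both laws. Hence the indicator of $\mathcal E_j$ is the same function of the lists and the remaining randomness under both laws. It depends on only the first $\lfloor16Q_0/n\rfloor$ entries of list $j$. Now

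$$\int\big(\sqrt{f(z)}-\sqrt{f(z-\epsilon)}\big)^2dz\le\epsilon^2\int\big((\sqrt f)'\big)^2dz=4\pi^2\epsilon^2.$$

This squared Hellinger distance is subadditive over products, and its square root bounds total variation. So

$$|\mathbb P_j(\mathcal E_j)-\mathbb P_0(\mathcal E_j)|\le8\pi\epsilon\sqrt{Q_0/n}=1/16.$$

It follows that $\mathcal E_{j_i}$ has probability at least $1/4$. With probability at least $1/8$, it holds and the run is not halted. In that case $R_i^S(T)\ge\epsilon T/2$. By averaging, some fixed game has the same guarantee. ∎

### C.2 Proof of part (b)

**The games.** Let $N_0=\max\{2,100m\bar Q\}$, which is at most $n^m$ for small $c_0$. Choose $1\le n_i\le n$, with $n_1\ge2$, so that $N=\prod_in_i\in[N_0,2N_0]$. This is possible because increasing one $n_i$ by $1$ at most doubles the product. We define losses on $\mathcal X=\prod_i[n_i]$ and treat actions above $n_i$ as copies of action $n_i$.

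For $x\in\mathcal X$, let $E_x$ be the affine space of arrays $u=(u_i(a))$ such that, for all $i$ and $a$,

$$\sum_{k\in[n_i]}u_i(k,a_{-i})=0,\qquad\sum_{i'}u_{i'}(a)=\frac1N-\mathbb I\{a=x\}.\tag{4}$$

The *path* from $z$ to $z'$ changes coordinates $1,\dots,m$ in order. Define an array $w^{z,z'}$ as follows. For each nontrivial step $a\to a'$ of the path in direction $i$, put $+1$ at $(i,a)$ and $-1$ at $(i,a')$. Then $E_z+w^{z,z'}=E_{z'}$ and $\|w^{z,z'}\|_2^2=\|w^{z,z'}\|_1\le2m$. Moreover, $E_x$ contains $\frac1N\sum_zw^{z,x}$, whose norm is at most $\sqrt{2m}$.

Let $\Gamma=100m\ln(mN)$. Draw a pair $(x,u)$ with $u\in E_x$, using density proportional to $\exp(-\|u\|_2^2/(8m\Gamma))$ with respect to Lebesgue measure on these parallel spaces. Given $x$, each entry of $u$ is Gaussian, with mean at most $\sqrt{2m}$ in absolute value and variance at most $4m\Gamma$. So the event $\mathcal G=\{\|u\|_\infty\le\Gamma\}$ fails with probability at most $2mN(mN)^{-11}<1/4$.

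Set $g_i(a)=\frac12+u_i(a)/(4\Gamma)$, clipped to $[0,1]$.

**The point $x$ stays hidden.** Say that $S'\subset\mathcal X$ *blocks* $z$ if the path from $z$ to $z'$ meets $S'$ for more than half of all $z'$. Every point of $S'$ is blocked. For independent uniform $z$ and $z'$, each of the $m+1$ points on the path is uniform. Hence $S'$ blocks at most $2(m+1)|S'|$ points.

Fix $\mathrm{Br}$ and the algorithm's randomness. Let $S_t\subset\mathcal X$ be the image of the set revealed in the first $t$ rounds. Let $\mathcal B_{t,z}$ be the event that $S_t$ blocks $z$ but $S_{t-1}$ does not. This event is determined by the observations of the first $t-1$ rounds.

Suppose the path from $z$ to $z'$ avoids $S_{t-1}$. Then adding $w^{z,z'}$ to $u$ changes none of those observations. This translation maps $E_z$ to $E_{z'}$ and preserves Lebesgue measure. On $\mathcal G$ it increases $\|u\|_2^2$ by at most $4m\Gamma+2m\le8m\Gamma$. Therefore

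$$\mathbb P\big(\mathcal B_{t,z},\ \mathcal G,\ x=z,\ \text{the path from }z\text{ to }z'\text{ avoids }S_{t-1}\big)\le e\,\mathbb P(\mathcal B_{t,z},\ x=z').$$

On $\mathcal B_{t,z}$, at least $N/2$ of the paths from $z$ avoid $S_{t-1}$. Summing over $z'$ gives

$$\mathbb P(\mathcal B_{t,z},\ \mathcal G,\ x=z)\le\frac{2e}N\,\mathbb P(\mathcal B_{t,z}).$$

Now sum over $t$ and $z$, and average over $\mathrm{Br}$ and the algorithm's randomness. By Lemma 5,

$$\mathbb P(\mathcal G,\ x\in S_T)\le\frac{4e(m+1)\bar Q}N\le\frac14.$$

So with probability at least $1/2$, the event $\mathcal G$ holds and $x\notin S_T$.

**One of two games has large regret.** Let $g'$ equal $g$, except that $g_1(x)$ is increased by $1/(2\Gamma)$ and clipped. On the event just described, no clipping occurs and the two games produce the same run.

Let $R_{ik}$ and $R'_{ik}$ be leader $i$'s regret against the constant action $k$ in the two games. Let $T_x$ be the number of rounds played at $x$ or its copies. By (4),

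$$\sum_i\frac1{n_i}\sum_{k\in[n_i]}R_{ik}=\frac{T/N-T_x}{4\Gamma}.$$

For $k\ne x_1$ we have $R'_{1k}=R_{1k}+T_x/(2\Gamma)$. These actions make up at least half of $[n_1]$. Consequently,

$$\sum_i\frac1{n_i}\sum_{k\in[n_i]}\max\{R_{ik},R'_{ik}\}\ge\frac T{4\Gamma N}.$$

In one of the two games, some leader thus has regret at least $T/(4m\Gamma N)$. If we choose between $g$ and $g'$ by a fair coin, this regret occurs with probability at least $1/4$. By averaging, some fixed needle game has the same guarantee.

Finally, $N=O(m(M+H)/H)$ and $\Gamma=O(m^2\ln n)$, which gives the stated bound. ∎
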